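# Parametric Submodels and Efficiency of Projection Estimators with Mixing Observations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Semiparametric variance bounds are computed from parametric submodels that pass through the true distribution. For a stationary time series with unspecified dependence, it is not evident that such submodels exist. This paper finds the exact mixing rate that guarantees them. A submodel is required to be stationary, to be contiguous to the truth, and to have strong mixing coefficients with a common summable bound.

If the β-mixing coefficients decrease faster than every power, then the bound for the mean of any bounded function of finitely many observations is its long-run variance. For every other monotone β-mixing rate, and every positive monotone α-mixing rate, there is a process at which the bound for a mean is zero although the long-run variance is positive. Under the rapid β-mixing condition and an invertibility condition, every $L^8$-differentiable curve of marginal distributions is the exact marginal of a least favorable submodel. The results give conditions under which series estimators of projection functionals are efficient with dependent data, and mean-square continuity is necessary for regular $\sqrt n$-consistent estimation.

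**Keywords:** Semiparametric efficiency, long-run variance, absolute regularity, local asymptotic normality, nonparametric projections, series estimators.

## 1. Introduction

The long-run variance is the usual measure of the precision of a time series average. It is also the asymptotic variance of many more complicated estimators, once they are linearized. It is natural to ask whether it is the smallest variance possible when nothing is known about the dependence except that it is weak.

For independent data such questions are answered by the method of Stein (1956). One passes parametric submodels through the true distribution and takes the supremum of their Cramér–Rao bounds; see Chamberlain (1987) and Bickel, Klaassen, Ritov, and Wellner (1993). The submodels come from perturbing a density. A general stationary process has no density or transition kernel that can be perturbed freely, because the perturbed process must again be stationary and weakly dependent.

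This difficulty is present in Newey (1991). That paper derives the distribution of series estimators of a linear functional of a least squares projection, for α-mixing data with a polynomial rate. Its Theorem 5.3 states that the variance bound is infinite unless the functional is mean-square continuous. The proof uses submodels through the truth and Chamberlain's bound for independent data. Thus the estimation theory allows for dependence, while the efficiency theory does not.

This paper determines the mixing rates under which Stein's method works. For a positive, nonincreasing, summable sequence $b(k)$, the main result is the following.

> The long-run variance is the variance bound for every bounded mean, at every stationary law with β-mixing coefficients $O(b(k))$, if and only if $b(k)$ decreases faster than every power of $k$.

Sufficiency requires no Markov property, no densities, and no smoothness. Necessity shows that no polynomial rate is enough. It is also shown that β-mixing cannot be replaced by α-mixing at any positive rate.

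The construction can also match a prescribed curve of marginal distributions exactly, under an invertibility condition on the long-run covariance operator. This transfers efficiency calculations for independent data to time series, including those for models with infinitely many restrictions. When the operator is bounded, the bound is the smallest long-run variance of an influence function of the independent data model. For projections, the results give efficiency of series estimators and a version of Newey's necessity theorem for dependent observations.

Most earlier work uses more structure. Penev (1991) and Greenwood and Wefelmeyer (1995) show efficiency of averages for Markov chains, and Greenwood and Wefelmeyer (1999) treat Gibbs fields. Kessler, Schick, and Wefelmeyer (2001) find the information in a parametric marginal of a Markov chain, which is the forerunner of Theorem 4.2 below. Carrasco and Florens (2014) extend Chamberlain's bound to Markov data. Bickel and Kwon (2001) discuss the general problem of an information calculus for dependent data.

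The closest recent work is arXiv:2612.30007. It derives convolution and minimax bounds for the moment restriction models of Hansen (1982) from strongly mixing, locally asymptotically normal experiments, without a dynamic model. It overlaps with the efficiency conclusion of Theorem 4.1. To my knowledge, the exact rate condition, the nonexistence theorems, and the matching of general marginal curves at non-Markov laws are new.

## 2. Submodels and Variance Bounds

Let $(z_t)_{t\in\mathbb Z}$ be a stationary process on a standard Borel space, with law $P$ and marginal law $F$. Let $\mathrm{TV}$ denote the largest difference between the probabilities that two laws give to an event. Put $X=(z_t)_{t\le0}$ and $Y=(z_t)_{t\ge k}$. The coefficient $\beta(k)$ is the TV distance between the law of $(X,Y)$ and the product of its two marginals. The coefficient $\alpha(k)\le\beta(k)$ is defined in the same way using only product events. A sequence is *rapidly decreasing* if it is $O(k^{-A})$ for every $A$.

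A *window function* is a measurable $f(z_{-r},\dots,z_0)$, and $f_t$ denotes its shift. The long-run covariance and variance are

$$\Omega(f,g)=\sum_{k\in\mathbb Z}\mathrm{Cov}(f_0,g_k),\qquad \Omega(f)=\Omega(f,f).$$

For a stationary law $Q$, let $Q^n$ be the law of $(z_1,\dots,z_n)$.

**Definition 2.1:** A *submodel through $P$* is a family of stationary laws $Q_\theta$, for $\theta$ near zero, with $Q_0=P$, such that

i) $a(k)=\sup_\theta\alpha_{Q_\theta}(k)$ is summable;

ii) for every real $\tau$, $Q^n_{\tau/\sqrt n}$ is contiguous to $P^n$.

The submodel is *rapid* if $\sup_\theta\beta_{Q_\theta}(k)$ is rapidly decreasing. It is *locally asymptotically normal (LAN) with information $I$* if under $P$, for every $\tau$,

$$\log\frac{dQ^n_{\tau/\sqrt n}}{dP^n}=\tau\Delta_n-\tau^2I/2+o_p(1),\qquad \Delta_n\xrightarrow{d}N(0,I).\tag{2.1}$$

The likelihood ratio is that of the absolutely continuous part.

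Some uniformity like i) is needed for the problem to have content. A mixture of $P$ with other stationary laws, with weight $|\theta|$, can move a mean at rate $\theta$ while changing the law of the entire sample by at most $|\theta|$. If such families were admitted, no estimator of a mean would be regular.

Let $\kappa(Q)$ be a real parameter, and consider submodels along which it has a derivative $\dot\kappa$ at zero. An estimator $\hat\kappa$ is *regular* if $\sqrt n[\hat\kappa-\kappa(Q_{\tau/\sqrt n})]$ has the same limit law under $Q_{\tau/\sqrt n}$ for all these submodels and all $\tau$. The *variance bound* is

$$V=\sup\dot\kappa^2/I,$$

where the supremum is over those that are LAN, and $0/0=0$.

The meaning of $V$ comes from two theorems of Hájek and Le Cam (van der Vaart and Wellner, 1996, Theorems 3.11.2 and 3.11.5). Along a LAN submodel with $I>0$, the limit law of a regular estimator is a convolution of $N(0,\dot\kappa^2/I)$ with some law. Also, for any estimator and any bounded, continuous, nondecreasing loss $\mathcal L\ge 0$,

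$$\sup_{T\text{ finite}}\ \liminf_n\ \max_{\tau\in T}E_{\tau/\sqrt n}\,\mathcal L\big(\sqrt n|\hat\kappa-\kappa(Q_{\tau/\sqrt n})|\big)\ge E\,\mathcal L\big(|N(0,\dot\kappa^2/I)|\big).$$

If $I=0$ and $\dot\kappa\ne0$, no estimator is regular. Taking suprema, every regular limit law has $N(0,V)$ as a convolution factor, and no regular estimator exists if $V=\infty$. All lower bounds below use only rapid submodels, so they remain valid if regularity is required only along those.

## 3. Regularity Conditions

The first condition is the only one needed for the basic existence theorem.

**Assumption 3.1:** $P$ is stationary and $\beta(k)$ is rapidly decreasing.

This includes geometrically β-mixing processes, and hence window functions of stationary, aperiodic, geometrically ergodic Markov chains.

Let $L^p_0$ be the mean zero functions in $L^p(F)$, with norm $\|\cdot\|_p$, and let $\langle f,g\rangle=E[f(z_0)g(z_0)]$. For $g\in L^4_0$ define

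$$(\Gamma g)(z_0)=\sum_{k\in\mathbb Z}E[g(z_k)\mid z_0].$$

Under Assumption 3.1, inequality (7.1) below shows that the series converges in $L^2$, that $\Omega$ is continuous in $L^4$, and that $\langle f,\Gamma g\rangle=\Omega(f,g)$. The next condition is used only to match a prescribed marginal.

**Assumption 3.2:** There is $C$ such that for each $s\in L_0^8$ the equation $\Gamma g=s$ has a solution $g\in L_0^8$ with $\|g\|_8\le C\|s\|_8$.

By symmetry of $\Gamma$ the solution is unique. It is denoted by $\Gamma^{-1}s$. Lemma 8.6 shows that Assumption 3.2 holds, together with $\Omega(g)\le C\|g\|_2^2$, in each of two cases:

a) $(z_0,z_k)$ has a density $c_k$ with respect to $F\times F$, $\sum_{k\ge1}\|c_k-1\|_\infty<\infty$, and $\Omega(g)>0$ for each nonzero $g\in L_0^2$.

b) $P$ is Markov and its transition operator has norm less than one on $L_0^2$.

These are conditions on the true law. They are not imposed on the submodels.

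## 4. Existence of Submodels

The first result gives a submodel in every bounded direction.

**Theorem 4.1:** *If Assumption 3.1 is satisfied, then for every bounded, mean zero window function $g(z_{-r},\dots,z_0)$ there is a rapid LAN submodel through $P$ with*

$$\Delta_n=n^{-1/2}\sum_{t=r+1}^ng_t,\qquad I=\Omega(g),$$

*such that for every bounded window function $f$,*

$$E_\theta f=Ef+\theta\,\Omega(f,g)+o(\theta).$$

*If $r=0$, it can be chosen so that the marginal has a density $d_\theta$ with respect to $F$, with $\|d_\theta-1\|_\infty\to0$ and $(d_\theta-1)/\theta\to\Gamma g$ in $L^2$.*

*For every bounded window function $f$, the variance bound for $\kappa(Q)=E_Qf$ is $\Omega(f)$. The sample mean is regular and attains it.*

The submodel cuts the time axis into independent runs of geometric length, as in the stationary bootstrap of Politis and Romano (1994), and tilts each run exponentially. A cut may be detectable from the data, so the runs must be much longer than the sample. The tilt of a run is then large, and can concentrate on events that are rare under $P$. The main work is to show that the mixing coefficients remain uniformly small.

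Call a curve of marginal laws $F_\theta$, with $F_0=F$, *smooth with score $s$* if it has densities $d_\theta$ with respect to $F$ and $(d_\theta-1)/\theta\to s$ in $L^8$.

**Theorem 4.2:** *If Assumptions 3.1 and 3.2 are satisfied and $F_\theta$ is smooth with score $s$, then there is a rapid LAN submodel through $P$ whose marginal is exactly $F_\theta$ for all small $\theta$, with*

$$\Delta_n=n^{-1/2}\sum_{t=1}^n(\Gamma^{-1}s)(z_t),\qquad I=\langle s,\Gamma^{-1}s\rangle.$$

*No LAN submodel with these marginals has smaller information.*

Because the marginal is matched exactly, the submodel obeys every restriction that the curve obeys, such as conditional moment restrictions, additivity, or smoothness of a regression function.

To state the resulting bound, let $\kappa$ depend only on the marginal law. Fix a collection of smooth curves in a model for the marginal. Suppose their scores form a linear space $\mathcal S$ and that $\kappa$ has a derivative $\dot\kappa(s)$ along each, linear in $s$. As with independent data, an *influence function* is any $\psi\in L^2_0$ with $\langle\psi,s\rangle=\dot\kappa(s)$ for all $s\in\mathcal S$.

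**Theorem 4.3:** *If Assumptions 3.1 and 3.2 are satisfied, then the variance bound over submodels whose marginals follow these curves is*

$$V=\sup_{s\in\mathcal S}\frac{\dot\kappa(s)^2}{\langle s,\Gamma^{-1}s\rangle}.$$

*If also $\Omega(g)\le C\|g\|_2^2$ on $L_0^8$, so that $\Omega$ extends continuously to $L_0^2$, then*

$$V=\min\{\Omega(\psi):\psi\text{ is an influence function}\},$$

*with $V=\infty$ if there is none.*

Thus dependence leaves the set of influence functions unchanged and changes the norm that is minimized over it. The minimizer need not be the influence function that is efficient for independent data.

## 5. Nonexistence of Submodels

This Section shows that Assumption 3.1 cannot be weakened in its rate or by substituting $\alpha$ for $\beta$. Fix a law $F_w$ on a standard Borel space and a countable set $\mathcal D$ of bounded functions on it. Consider processes $z_t=(w_t,\xi_t)$, where the $w_t$ are i.i.d. with law $F_w$ and the $\xi_t$ are further observed variables. Call such a law *rigid* if, along every submodel through it and for every $f\in\mathcal D$, the derivative of $E_\theta f(w_0)$ at zero vanishes whenever it exists. The submodels need not be LAN.

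**Theorem 5.1:** *If $b(k)$ is positive, nonincreasing, and not rapidly decreasing, then there is a rigid stationary law with $\beta(k)\le b(k)$ for all $k\ge2$.*

**Theorem 5.2:** *If $b(k)$ is any positive, nonincreasing sequence, then there is a rigid stationary law with $\alpha(k)\le b(k)$ for all $k\ge2$.*

At a rigid law the variance bound for $Ef(w_0)$, $f\in\mathcal D$, is zero, while $\Omega(f)=\mathrm{Var}(f(w_0))$. Together with Theorem 4.1 this gives the characterization.

**Theorem 5.3:** *For a positive, nonincreasing, summable $b(k)$, the following are equivalent:*

*i) $b(k)$ is rapidly decreasing;*

*ii) at every stationary law with $\beta(k)=O(b(k))$, the variance bound for the mean of every bounded window function is its long-run variance.*

At a rigid law, Hodges' estimator is regular with asymptotic variance zero. That estimator replaces the sample mean by $E_Pf$ when the two are within $n^{-1/4}$. This does not say that the sample mean can be improved uniformly over a neighborhood of $P$. It says that an efficiency theory for polynomially mixing or α-mixing data must either restrict the true law further or use alternatives outside Definition 2.1.

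The idea of Theorem 5.1 is that a 1-dependent sequence can have adjacent correlations slightly above $1/2$, but only over a limited stretch. The process stores such a sequence wherever consecutive block sums of $f(w_t)$ are large. A contiguous shift in the mean makes long stretches of large sums too frequent. Uniform mixing then forces a Gram matrix to have a negative eigenvalue.

## 6. Projection Estimators

Let $y$ and $q$ be functions of $z$, with $E[y^2]<\infty$. Let $\mathcal H$ be a mean-square closed linear space of functions of $q$, such as the additive-interactive spaces of Newey (1991). Let $h$ be the projection of $y$ on $\mathcal H$ and $u=y-h(q)$. The parameter is a fixed scalar linear functional $A$ of the projection.

In this Section, submodels are further required to have marginal densities $d_\theta\in[1/2,2]$, with $(d_\theta-1)/\theta$ convergent in $L^2$, and to have $a(k)=O(k^{-\mu})$ for some $\mu>2$. The density bounds ensure that the projection $h_\theta$ exists along the submodel.

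Let $p^K(q)$ be a vector of $K=K(n)$ elements of $\mathcal H$, taken to be orthonormal without changing the estimator. Put $\zeta=\sup_q|p^K(q)|$. Let $\hat h$ be the least squares fit of $y_t$ on $p^K(q_t)$, and let a subscript $K$ denote population projection on $p^K$.

**Theorem 6.1:** *Suppose that Assumption 3.1 is satisfied, $E[u^2\mid q]$ is bounded, and $A(\tilde h)=E[\delta(q)\tilde h(q)]$ on $\mathcal H$ for some $\delta\in\mathcal H$ with $\|\delta u\|_4<\infty$. Then $V=\Omega(\delta u)$. If in addition*

$$\|u\|_4<\infty,\qquad \zeta^6/n\to0,\qquad \sqrt n\|h-h_K\|_2\to0,\qquad \|(\delta-\delta_K)u\|_4\to0,$$

*then $A(\hat h)$ is regular with limit law $N(0,V)$.*

The projection need not be a conditional expectation, and $\delta u$ need not be a martingale difference. The influence function is that of Newey (1994), and normality results of this kind are known, e.g. Chen and Shen (1998). The conditions on $K$ are chosen for simplicity. The addition here is efficiency.

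The next result is the necessity theorem. Let $\mathcal H_0\subseteq\mathcal H$ be a linear space of bounded functions, such as the span of all the series terms. Let $A$ be defined on the span of $h$ and $\mathcal H_0$, and consider submodels with $h_\theta\in h+\mathcal H_0$.

**Theorem 6.2:** *Suppose that Assumptions 3.1 and 3.2 are satisfied, and there is a bounded $e(z)$ with $E[e\mid q]=0$ and $E[ey\mid q]=1$. If $A$ is not mean-square continuous on $\mathcal H_0$, then $V=\infty$ and there is no regular estimator.*

Such an $e$ exists, for example, if $y$ is bounded and $\mathrm{Var}(y\mid q)$ is bounded away from zero.

Polynomial mixing alone does not support these arguments.

**Theorem 6.3:** *For any law of $w=(y,q)$ with $E[y^2]<\infty$ and $E[u^2\mid q]$ bounded, the laws in Theorems 5.1 and 5.2 can be chosen so that $V=0$ for every mean-square continuous $A$, and no submodel has $h_\theta=h+\theta v$ with $v\ne0$.*

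Theorems 4.2, 4.3, and those of this Section treat $z_t$ as one observation. If $z_t$ is a vector of overlapping lags, their submodels are not required to preserve the overlap, and Assumption 3.2 fails. Theorem 4.1 covers bounded moments of lagged variables without stacking.

## 7. Proofs of Theorems

Throughout, $C$ denotes a constant that may change between uses. Three facts are used repeatedly.

First, if Hilbert space valued $U$ and $W$ are measurable with respect to σ-fields with strong mixing coefficient $\alpha$, then for $1/p+1/p'<1$, including $p=p'=\infty$,

$$|E\langle U,W\rangle-\langle EU,EW\rangle|\le C\alpha^{1-1/p-1/p'}\|U\|_p\|W\|_{p'}.\tag{7.1}$$

Here $C$ is absolute (Davydov, 1968; Dehling and Philipp, 1982).

Second, by the Cauchy–Schwarz inequality, for two laws $G$ and $G'$,

$$|E_GU-E_{G'}U|\le[2\,\mathrm{TV}(G,G')]^{1/2}[E_GU^2+E_{G'}U^2]^{1/2}.\tag{7.2}$$

Third, if a joint law is within $\epsilon$ of some product law, then its β coefficient is at most $3\epsilon$.

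Let $\nu=\lfloor|\theta|^{-1/100}\rfloor$. For a bounded, mean zero $\phi(z_0)$ define

$$m(\phi)=\frac{E[\exp(\sum_{|t|\le\nu}\phi_t)\mid z_0]}{E\exp(\sum_{|t|\le\nu}\phi_t)},\qquad \Gamma_\nu\phi=\sum_{|t|\le\nu}E[\phi_t\mid z_0],\qquad B(\phi)=m(\phi)-1-\Gamma_\nu\phi.$$

Then $B(0)=0$ and $EB(\phi)=0$. Expanding the exponential shows that, when $\|\phi\|_\infty,\|\phi'\|_\infty\le1/(3\nu)$,

$$\|B(\phi)-B(\phi')\|_\infty\le C\nu^2(\|\phi\|_\infty+\|\phi'\|_\infty)\|\phi-\phi'\|_\infty.\tag{7.3}$$

**Proof of Theorem 4.1:** Apply Lemma 8.4 with $\phi_\theta=\theta g$. This gives the rapid LAN submodel. Its statement about windows gives

$$E_\theta f=Ef+\theta\sum_{|t|\le\nu}\mathrm{Cov}(f_0,g_t)+O(\nu^2\theta^2)=Ef+\theta\,\Omega(f,g)+o(\theta).$$

If $r=0$, the same Lemma allows $d_\theta=m(\theta g)$. Its stated properties follow from (7.3) and $\Gamma_\nu g\to\Gamma g$ in $L^2$.

Taking $g=f-Ef$ gives $V\ge\Omega(f)$. By Lemma 8.5 the sample mean is regular with limit $N(0,\Omega(f))$, so the convolution theorem gives $V\le\Omega(f)$. ∎

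**Proof of Theorem 4.2:** For $g\in L_0^8$, let $[g]_c$ be $g1(|g|\le c)$ minus its mean. Then $\|[g]_c\|_\infty\le2c$ and $\|g-[g]_c\|_1\le2\|g\|_8^8/c^7$. With powers of $\theta$ referring to $|\theta|$, set

$$g^0=\Gamma^{-1}(d_\theta-1),\qquad\phi^0=[g^0]_{\theta^{0.8}},\qquad g^1=-\Gamma^{-1}B(\phi^0),\qquad\phi^1=[g^1]_{\theta^{1.4}},$$

and $\phi_\theta=\phi^0+\phi^1$. By Assumption 3.2 and (7.3), $\|g^0\|_8\le C|\theta|$ and $\|g^1\|_8\le C\theta^{1.58}$. Therefore

$$\|g^0-\phi^0\|_1\le C\theta^{2.4},\qquad\|g^1-\phi^1\|_1\le C\theta^{2.84},\qquad\|B(\phi_\theta)-B(\phi^0)\|_\infty\le C\theta^{2.18}.$$

The norm of $\Gamma_\nu$ on $L^1$ is at most $2\nu+1$. By (7.1), $\|(\Gamma-\Gamma_\nu)g^i\|_2$ is smaller than every power of $\theta$. Hence, in $L^1$,

$$m(\phi_\theta)=1+\Gamma g^0+\Gamma g^1+B(\phi^0)+o(\theta^2)=d_\theta+o(\theta^2).$$

Also $\|\phi_\theta\|_\infty\le|\theta|^{3/4}$ for small $\theta$, and $\phi_\theta/\theta\to\Gamma^{-1}s$ in $L^4$. Lemma 8.4 now gives the submodel, with $I=\Omega(\Gamma^{-1}s)=\langle s,\Gamma^{-1}s\rangle$.

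Consider any LAN submodel with these marginals. For bounded $f(z_0)$, the derivative of $E_\theta f$ is $\langle f,s\rangle$. Lemma 8.5 and the convolution theorem give $\langle f,s\rangle^2\le I\,\Omega(f)$. Letting $f\to\Gamma^{-1}s$ in $L^8$ gives $I\ge\langle s,\Gamma^{-1}s\rangle$. ∎

**Proof of Theorem 4.3:** The first formula follows from Theorem 4.2. Under the extra hypothesis, Lemma 8.6 shows that $L_0^2$ is a Hilbert space with inner product $\Omega$. In that space, $V$ is the squared norm of the linear functional $\Gamma^{-1}s\mapsto\dot\kappa(s)$ on the subspace $\Gamma^{-1}\mathcal S$. Since $\Omega(\psi,\Gamma^{-1}s)=\langle\psi,s\rangle$, the representers of this functional are exactly the influence functions. The second formula follows from the Riesz theorem. ∎

The next two proofs have a common setup. Assume without loss that each $f\in\mathcal D$ has mean zero and $|f|\le1$, and that $\mathcal D=-\mathcal D$. It then suffices to rule out positive derivatives.

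To *store* a variable in a block of $N\ge2$ consecutive sites, first identify its range with the circle $\mathbb R/\mathbb Z$ by a Borel bijection. Then draw $N$ shares, uniformly subject to their sum being that variable, and place one at each site. The variable can be read from the whole block. Any proper subset of its shares is independent uniform noise. Each $\xi_t$ lists the countably many shares placed at $t$, labelled by type and position in the block. Similar devices appear in examples of bilaterally deterministic processes, e.g. Bradley (1986).

Suppose $E_\theta f$ has derivative $c>0$ along a submodel, and $n/N\to2$. Under $Q_{\tau/\sqrt n}$, a sum of $f(w_t)$ over $N$ consecutive sites has mean $\sqrt N(c\tau/\sqrt2+o(1))$. By (7.1) its variance is at most $CN$, with $C$ independent of $\tau$. By Chebyshev's inequality, for any $c_0$ and $\eta>0$ there is $\tau$ such that, for all large $N$,

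$$Q_{\tau/\sqrt n}\Big(\sum_{t=1}^Nf(w_t)\le c_0\sqrt N\Big)\le\eta/2.\tag{7.4}$$

**Proof of Theorem 5.1:**

*Construction.* There is $\mu\ge2$ with $b(k)\ge k^{-\mu}$ infinitely often. Taking $N=\lfloor\sqrt k\rfloor$ shows that $b(N^2)\ge N^{-3\mu}$ for infinitely many $N$. Choose increasing $N_j\ge2^j$ among them, with $N_1$ large. Assign to each scale $N=N_j$ a function $f\in\mathcal D$, using every function infinitely often. At scale $N$ put

$$m=\lceil(3\mu+3)\log N\rceil,\qquad\rho=\frac1{2\cos(\pi/(m+1))}.$$

Let $T_l$ be the $l\times l$ matrix with ones on the diagonal, $\rho$ next to it, and zeros elsewhere. Its least eigenvalue is $1-2\rho\cos(\pi/(l+1))$. Thus $T_l$ is positive semidefinite for $l\le m$, while $T_{2m+1}$ has an eigenvalue below $-1/m^2$ for large $m$.

Call the block $\{t+1,\dots,t+N\}$ *active* if its sum of $f(w)$ exceeds $2\sqrt N$. This has probability at most $1/4$. For each residue of $t$ modulo $N$, the blocks form a chain that partitions $\mathbb Z$. Call two neighbors in a chain *linked* if they belong to one maximal string of active blocks and that string has length at most $m$.

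Given $w$, attach jointly Gaussian vectors in $\mathbb R^N$ to the blocks. Each has mean zero and variance matrix $\mathrm{Id}/N$. Linked neighbors have covariance $\rho\,\mathrm{Id}/N$, and all other covariances are zero, including those across chains and scales. This is possible because $T_l$ is positive semidefinite for $l\le m$. Store each vector in its block. The resulting law $P$ is stationary.

*Mixing.* Let $k\ge2$. A block that meets $\{1,\dots,k-1\}$ contributes only independent noise to $X$ and $Y$. In every chain, such a block separates the blocks contained in the past from those contained in the future. Hence $X$ and $Y$ are independent given $w$.

At a scale with $N^2<k$, we have $mN<k/2$. The conditional law of the past vectors then depends only on $(w_t)_{t\le k/2}$, and that of the future vectors only on $(w_t)_{t>k/2}$.

At a scale with $N^2\ge k$, modify the conditional laws as follows. Generate the past vectors as if every block not contained in the past were inactive, and do likewise for the future. In a given chain, this changes nothing unless the last past block or the first future block lies in an active string longer than $m$. That event has probability at most $2(m+1)4^{-m-1}$.

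After the modification, $X$ and $Y$ are independent. Since there are $N$ chains at scale $N$,

$$\beta(k)\le6\sum_{N_j^2\ge k}N_j(m_j+1)4^{-m_j-1}\le\sum_{N_j^2\ge k}N_j^{-3\mu-1}\le\sum_{N_j^2\ge k}2^{-j}b(N_j^2)\le b(k).$$

*Rigidity.* Suppose $E_\theta f$ has a positive derivative along a submodel. Let $N\to\infty$ through the scales assigned to $f$. Fix $\eta>0$ so small that $(1-3\eta)^2\ge1/2$ and $(1-3\eta)^{2m}\ge N^{-1/8}$ for large $N$. Take $n=2N$, choose $\tau$ from (7.4) with $c_0=2$, and put $Q=Q_{\tau/\sqrt n}$. Since $a(k)$ is monotone and summable, $a(N)=o(1/N)$.

Read the vectors stored in $2m+1$ consecutive blocks of one chain, replacing any of norm above 2 by zero. Call them $U_1,\dots,U_{2m+1}$. The matrix $E_QU_iU_i'$ does not depend on $i$ and has trace at most 4. Its eigenvectors with eigenvalue above $N^{-1/2}$ span a nonrandom space of dimension at most $4\sqrt N$. Let $v_i$ be the projection of $U_i$ on the orthogonal complement of that space.

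The squared Frobenius norm of $E_Qv_iv_i'$ is at most $4N^{-1/2}$. Applying (7.1) to $v_iv_i'$ and $v_lv_l'$ gives

$$E_Q(v_i'v_l)^2\le4N^{-1/2}+Ca(N)\le CN^{-1/2},\qquad|i-l|\ge2.\tag{7.5}$$

Put $\epsilon=N^{-1/8}$. Let $G_i$ be the event that blocks $i$ and $i+1$ are active and the Gram matrix of $v_i,v_{i+1}$ is entrywise within $\epsilon$ of $T_2$.

Under $P$, the probability that both blocks are active but unlinked tends to zero. When they are linked, the Gram matrix of $U_i,U_{i+1}$ is $T_2+O_p(N^{-1/2})$. The removed components have squared norm $O_p(N^{-1/2})$. So the $P$-probability that both blocks are active and $G_i$ fails tends to zero. This event involves only $n$ consecutive sites, so by contiguity the same is true under $Q$. With (7.4) and stationarity, for large $N$,

$$Q(G_i^c)\le\eta+o(1)\le5\eta/4\quad\text{for all }i.$$

Let $p_i=Q(G_1\cap\dots\cap G_i)$, with $p_i=1$ for $i\le0$. A full block separates $G_i$ from $G_1,\dots,G_{i-3}$, so

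$$p_i\ge p_{i-1}-(5\eta/4)p_{i-3}-a(N).$$

As in the local lemma of Erdős and Lovász (1975), induction gives $p_i\ge(1-3\eta)p_{i-1}$ for $i\le2m$. Indeed, the preceding cases imply $p_{i-3}\le2p_{i-1}$ and $p_{i-1}\ge N^{-1/8}$, so that $a(N)\le\eta p_{i-1}/2$ for large $N$. Therefore

$$p_{2m}\ge N^{-1/8}.\tag{7.6}$$

Now suppose $G_1,\dots,G_{2m}$ all hold and $|v_i'v_l|\le\epsilon$ whenever $|i-l|\ge2$. Then the Gram matrix of $v_1,\dots,v_{2m+1}$ is within $(2m+1)\epsilon$ of $T_{2m+1}$ in operator norm. For large $N$ this is less than $1/m^2$, so the Gram matrix has a negative eigenvalue, which is impossible. By (7.5) and Markov's inequality it follows that $p_{2m}\le Cm^2N^{-1/4}$. This contradicts (7.6). ∎

**Proof of Theorem 5.2:** For every $f\in\mathcal D$, $N\ge2$, $l\ge2$, and $t\in\mathbb Z$, consider the pair of blocks

$$\{t-N+1,\dots,t\},\qquad\{t+l,\dots,t+l+N-1\}.$$

Call a block active if its sum of $f(w)$ exceeds $\sqrt{N/b(l)}$. This has probability at most $b(l)$. Given $w$, store a uniform point of the circle in each block. The two points are equal if both blocks are active, and are independent otherwise. Do this independently for all pairs.

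Let $k\ge2$. If either block of a pair meets $\{1,\dots,k-1\}$, the pair contributes only independent noise to $X$ and $Y$. A pair lying on one side depends only on the $w_t$ on that side and on independent noise. Each remaining pair has one block in the past and one in the future, and has $l\ge k$. Let $U$ and $U'$ list the left and right points of these pairs.

After integrating out the noise, a past event and a future event become functions $\varphi(w^-,U)$ and $\chi(w^+,U')$ with values in $[0,1]$. Here $w^-=(w_t)_{t\le0}$ and $w^+=(w_t)_{t\ge k}$. Expand them in Fourier series in $U$ and $U'$, with coefficients $\varphi_j(w^-)$ and $\chi_j(w^+)$ indexed by finitely supported integer vectors $j$.

Let $A_j^-$ be the event that all left blocks in the support of $j$ are active, and define $A_j^+$ similarly for the right blocks. Since $w^-$ and $w^+$ are independent,

$$\mathrm{Cov}(\varphi,\chi)=\sum_{j\ne0}E[\varphi_j1(A_j^-)]\,E[\bar\chi_j1(A_j^+)].$$

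Each of these events has probability at most $b(k)$. By Cauchy–Schwarz and Parseval, the absolute value of the sum is at most $b(k)\sum_j\|\varphi_j\|_2\|\chi_j\|_2\le b(k)$. Thus $\alpha(k)\le b(k)$.

Suppose $E_\theta f$ has a positive derivative along a submodel. Fix $l$ with $a(l)<0.1$, let $n=2N+l$, and let $U,U'$ now be the points read from one pair. By (7.4), choose $\tau$ so that under $Q=Q_{\tau/\sqrt n}$ both blocks are active with probability at least $0.95$. Contiguity gives $Q(U\ne U')\le0.05+o(1)$.

Since $U$ has no atoms under $P$, contiguity also shows that its largest atom under $Q$ tends to zero. Choose arcs $D_N$ with $Q(U\in D_N)\to1/2$. Then

$$a(l)\ge Q(U\in D_N,U'\in D_N)-Q(U\in D_N)Q(U'\in D_N)\ge0.45-0.275-o(1),$$

which is a contradiction. ∎

**Proof of Theorem 5.3:** Theorem 4.1 shows that i) implies ii). If i) fails, apply Theorem 5.1 with $w_t$ a fair sign and $f(w)=w$. Then $V=0$ and $\Omega(f)=1$. ∎

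**Proof of Theorem 6.1:** Consider a submodel with $(d_\theta-1)/\theta\to s$ in $L^2$. The normal equations give

$$E[d_\theta(h_\theta-h)v]=E[(d_\theta-1)uv],\qquad v\in\mathcal H.$$

Taking $v=h_\theta-h$, and using $d_\theta\ge1/2$ and boundedness of $E[u^2\mid q]$, gives $\|h_\theta-h\|_2=O(\theta)$. Taking $v=\delta$ then gives

$$A(h_\theta)-A(h)=E_\theta[\delta u]-E[(d_\theta-1)\delta(h_\theta-h)]=E_\theta[\delta u]+o(\theta),\tag{7.7}$$

since $\|(d_\theta-1)\delta\|_2\to0$ by dominated convergence. Thus $\dot\kappa=\langle\delta u,s\rangle$.

The submodels of Theorem 4.1 with $r=0$ have $s=\Gamma g$, so $V\ge\Omega(\delta u,g)^2/\Omega(g)$. Letting $g\to\delta u$ in $L^4$ gives $V\ge\Omega(\delta u)$.

By (7.7), contiguity, and Lemma 8.5, any estimator that equals

$$A(h)+n^{-1}\sum_t\delta(q_t)u_t+o_p(n^{-1/2})\tag{7.8}$$

under $P$ is regular with limit $N(0,\Omega(\delta u))$. The statistic with zero remainder is one such estimator, so $V=\Omega(\delta u)$.

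It remains to show that $A(\hat h)$ satisfies (7.8). Write $p_t=p^K(q_t)$, $\hat\Sigma=\sum_tp_tp_t'/n$, and $c=E[p^K\delta]$, so that $|c|\le\|\delta\|_2$. By (7.1),

$$\|\hat\Sigma-\mathrm{Id}\|=O_p(\zeta^2/\sqrt n),\qquad\Big|n^{-1/2}\sum_tp_tu_t\Big|=O_p(\zeta).$$

With probability approaching one,

$$A(\hat h)-A(h)=c'\hat\Sigma^{-1}n^{-1}\sum_tp_t[u_t+(h-h_K)(q_t)]-E[\delta(h-h_K)].$$

Sample projection is a contraction, so the two terms containing $h-h_K$ are $O_p(\|h-h_K\|_2)$. In the other term, replacing $\hat\Sigma^{-1}$ by the identity costs $O_p(\zeta^3/n)$ and leaves $n^{-1}\sum_t\delta_K(q_t)u_t$. By (7.1), replacing $\delta_K$ by $\delta$ costs $O_p(n^{-1/2}\|(\delta-\delta_K)u\|_4)$. All these errors are $o_p(n^{-1/2})$. ∎

**Proof of Theorem 6.2:** For $v\in\mathcal H_0$ take $d_\theta=1+\theta e(z)v(q)$. This preserves the law of $q$ and adds $\theta v$ to $E[y\mid q]$. Hence $h_\theta=h+\theta v$ and $\dot\kappa=A(v)$. By Theorem 4.2 and Lemma 8.6, there is a rapid LAN submodel with these marginals and $I\le C\|v\|_2^2$. Thus $V\ge\sup_vA(v)^2/(C\|v\|_2^2)=\infty$. ∎

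**Proof of Theorem 6.3:** Let $\mathcal D$ contain the indicators of a countable algebra generating the Borel sets for $w$. For a submodel with marginal score $s$, rigidity gives $E[f(w)s]=0$ for all $f\in\mathcal D$, so $E[s\mid w]=0$. The derivation of (7.7) did not use mixing or fourth moments, and it gives $\dot\kappa=0$ for every $\delta\in\mathcal H$. If $h_\theta=h+\theta v$, taking $\delta=v$ gives $E[v^2]=0$. ∎

## 8. Useful Lemmas

Lemmas 8.1 to 8.4 maintain Assumption 3.1. In Lemmas 8.1 to 8.3, $\theta>0$ is small and $\phi(z_{-r},\dots,z_0)$ satisfies

$$E\phi=0,\qquad\|\phi\|_\infty\le\theta^{3/4},\qquad\|\phi\|_4\le C_0\theta,\tag{8.1}$$

with $r$ and $C_0$ fixed. Fix also a constant $D$. For an interval of integers $J$, let

$$S_J=\sum_{t\in J}\phi_t,\qquad x=\theta^2|J|,$$

and call $J$ *short* if $x\le D\log(1/\theta)$.

A quantity is *negligible* if it is $O(\theta^A)$ for every $A$, uniformly in $\phi$ and in short intervals. For short intervals $e^{Cx}$ is bounded by a power of $1/\theta$, so multiplying by it preserves negligibility.

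Let $l_0=\lceil\theta^{-1/4}\rceil$ and $\gamma=\theta^{-3}\beta(l_0-r)$, which is negligible. Define

$$M=\min\{\log^2(1/\theta),\ \tfrac1{50}\log(1/\gamma)\},\qquad\omega(S)=\exp(\min\{S,M\}).$$

Then $M/\log(1/\theta)\to\infty$, so $e^{-M}$ is negligible. Let $P_J$ be the law of the two-sided sequence that has density $\omega(S_J)/E\omega(S_J)$ with respect to $P$.

**Lemma 8.1:** *For small $\theta$ and every short $J$,*

$$E\omega(S_J)^4\le Ce^{Cx},\qquad E\omega(S_J)\ge1/2,\qquad P(|S_J|>M/10)\le2e^{-50M}.$$

**Proof:** Divide $J$ into blocks of length $l_0$, the last possibly shorter. Berbee's (1979) lemma says that a variable can be replaced by a copy independent of a given σ-field, with failure probability equal to their β coefficient. Apply it successively to the odd block sums, and separately to the even ones. This gives $S^*$ with $P(S^*\ne S_J)\le\gamma$, where $S^*$ is the total of two sums, each with independent terms.

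Each term has mean zero and is bounded by $2\theta^{1/2}$. By (7.1), the variances add to at most $Cx$. Use $e^v\le1+v+v^2$ for $|v|\le1$ within each sum, and Cauchy–Schwarz between them. For each fixed $c$ and small $\theta$, this gives $Ee^{cS^*}\le e^{Cc^2x}$.

Since $\gamma\le e^{-50M}$, the first conclusion follows with $c=4$. The third follows with $c=\pm1000$, because $x/M\to0$ uniformly. Finally, $Ee^{S^*}\ge1$ by Jensen's inequality, so

$$E\omega(S_J)\ge1-e^{-M}Ee^{2S^*}-e^M\gamma\ge1/2.\qquad∎$$

The next result shows that tilting preserves weak dependence, at the cost of a factor $e^{Cx}$. Its proof combines two devices from statistical mechanics, duplicate variables (e.g. Ginibre, 1970) and a high temperature expansion.

**Lemma 8.2:** *There is a rapidly decreasing, nonincreasing $\eta(k)$, not depending on $\theta$, such that for every short $J$, every site $t_0$, and every $k\ge1$, each of the following is at most $Ce^{Cx}\eta(k)$ plus a negligible term:*

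*i) the β coefficient under $P_J$ between $(z_t)_{t\le t_0}$ and $(z_t)_{t\ge t_0+k}$;*

*ii) the TV change in the law of $(z_t)_{t\le t_0}$ under $P_J$ when the sites above $t_0+k$ are removed from $J$;*

*iii) the TV change in the law of $(z_t)_{t\ge t_0}$ under $P_J$ when the sites below $t_0-k$ are removed from $J$.*

**Proof:** Take $t_0=0$. For i) it suffices to consider $k\le\nu$, because the coefficient is monotone in $k$ and $\eta(\nu)$ is negligible. Put $l=\lfloor\sqrt k\rfloor-1$. The cases with $l\le r$ are covered by increasing $\eta$.

Divide $\{1,\dots,l^2\}$ into $l$ blocks of length $l$. Split $S_J$ into the part $S^-$ before these blocks, the parts $S^1,\dots,S^l$ within them, and the part $S^+$ after them. Let

$$W=\omega(S^-)\,\omega(S^+)\prod_{i=1}^le^{S^i}.$$

Both $W$ and $\omega(S_J)$ are at most $e^{3M}$, and they agree when $|S^\pm|\le M/10$. By Lemma 8.1 their $L^1$ distance is negligible, so $W$ may be used as the weight.

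Take an independent copy of the process under $P$, denoted by primes. For a measurable $\chi$ with values in $[0,1]$, put

$$H=\chi(X,Y)+\chi(X',Y')-\chi(X,Y')-\chi(X',Y).$$

The β coefficient of the weighted law is $\sup_\chi|E[HWW']|/(2(EW)^2)$.

Let $v_i=\exp(S^i+S'^i)-1$. Then $|v_i|\le4l\theta^{3/4}\le1/(2l)$, and

$$E[HWW']=\sum_{T\subseteq\{1,\dots,l\}}E\Big[H\,\omega(S^-)\omega(S'^-)\,\omega(S^+)\omega(S'^+)\prod_{i\in T}v_i\Big].$$

The term in which $T$ is the full set is at most $Ce^{Cx}2^{-l}$ in absolute value.

For any other $T$, choose $i\notin T$. The integrand depends only on the left parts $(z_t)_{t\le(i-1)l}$ and the right parts $(z_t)_{t>il-r}$ of the two copies. If these four parts were independent, its expectation would be zero. This is because exchanging the two right parts preserves the weight and reverses the sign of $H$.

The true law of the four parts is within $2\beta(l-r)$ of the independent one. By (7.2) and Lemma 8.1, the term is at most $Ce^{Cx}(2l)^{-|T|}\beta(l-r)^{1/2}$ in absolute value. Since $\sum_T(2l)^{-|T|}\le2$, the whole sum is at most $Ce^{Cx}[2^{-l}+\beta(l-r)^{1/2}]$. This proves i).

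For ii), assume $k>r$. Let $J'=J\cap(-\infty,k]$ and $U=\omega(S_{J\setminus J'})$, which depends only on $(z_t)_{t>k-r}$. As before, $\omega(S_J)-\omega(S_{J'})U$ is negligible in $L^1$. So for an event $G$ determined by $(z_t)_{t\le0}$, up to a negligible term,

$$P_J(G)-P_{J'}(G)=\mathrm{Cov}_{P_{J'}}(1_G,U)\big/E_{P_{J'}}U.$$

By Lemma 8.1, both $E_{P_{J'}}U^2$ and $1/E_{P_{J'}}U$ are at most $Ce^{Cx}$. Part i) and (7.2) now give ii), with $\eta(k-r)^{1/2}$ in place of $\eta(k)$. Part iii) follows in the same way. Enlarging $\eta$ gives a common bound. ∎

Now fix an integer $j\ge1$, and put $\lambda=\theta^2/j^2$ and $D=2j^2(3j+3)$. Define a stationary law $Q$ as follows. Place a cut between each two adjacent sites independently with probability $\lambda$, and call the intervals between cuts *runs*. Given the cuts, fill the runs independently. A short run $J$ receives the restriction of $P_J$ to $J$. Any other run receives the restriction of $P$.

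**Lemma 8.3:** *For fixed $j$ and all sufficiently small $\theta$:*

*i) $\beta_Q(k)\le3\beta(k)+k^{-j}$ and $\beta_Q(k)\le12e^{-\lambda k/2}$ for all $k\ge1$;*

*ii) for all $n\le j/\theta^2$, the laws of $(z_1,\dots,z_n)$ under $Q$ and $P_{[r+1,n]}$ are within $2/j$;*

*iii) the laws of $(z_{-j},\dots,z_0)$ under $Q$ and $P_{[-\nu,\nu]}$ are within $2\theta^2/j$.*

**Proof:** For the run containing any given site,

$$\Pr(x>v)\le Ce^{-v/(2j^2)}.\tag{8.2}$$

In particular, that run fails to be short with probability at most $C\theta^{3j+3}$.

*Part i), large $k$.* Consider the process with an additional cut just after site $\lfloor k/2\rfloor$. In that process $X$ and $Y$ are independent. The additional cut has no effect on their law if there are already cuts on both sides of it within the gap. Hence

$$\beta_Q(k)\le6(1-\lambda)^{k/2-1}\le12e^{-\lambda k/2}.$$

Next condition on the cuts, and suppose the runs containing $0$ and $k$ are short. Let $x$ refer to the longer one. Apply Lemma 8.2 i) if they are the same run, and then parts ii) and iii). For $k\ge4$, the additional cut changes the conditional law of $(X,Y)$ by at most $Ce^{Cx}\eta(\lfloor k/2\rfloor-1)$ plus a negligible term.

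For $0<c\le1$ we have $\min\{1,v\}\le v^c$. Choose $c$ so small that $Ee^{cCx}$ is bounded, using (8.2). Averaging over the cuts gives

$$\beta_Q(k)\le C\eta(\lfloor k/2\rfloor-1)^c+C\theta^{3j+3}.$$

The first term is rapidly decreasing and does not depend on $\theta$. For $k\le\theta^{-3}$ the second is at most $C\theta^3k^{-j}$. For $k>\theta^{-3}$, use the geometric bound and $\lambda k\ge k^{1/3}/j^2$. It follows that there is $k_0$, not depending on $\theta$, such that $\beta_Q(k)\le k^{-j}$ for all $k\ge k_0$ and small $\theta$.

*Part i), fixed $k$.* It remains to show that $\limsup_{\theta\to0}\beta_Q(k)\le3\beta(k)$ for each $k<k_0$. Fix an even $R>2k$. With probability tending to one, $[-R,R+r]$ lies in a single short run $J$. Put

$$U^-=\omega(S_{J\cap(-\infty,-R]}),\qquad U^+=\omega(S_{J\cap[R+r,\infty)}),\qquad W=\frac{U^-U^+}{EU^-\,EU^+}.$$

By Lemma 8.1 and (7.2), the $L^1(P)$ distance between $W$ and the density of $P_J$ is at most $Ce^{Cx}[R\theta^{3/4}+\beta(R)^{1/2}]$ plus a negligible term.

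Let $\pi$ be the law of $(X,Y)$ under $P$, and $\bar\pi$ the product of its marginals. Let $\chi\in[0,1]$ be the density of $|\pi-\bar\pi|$ with respect to $\pi+\bar\pi$. Let $\chi_R$ be its conditional expectation, under $(\pi+\bar\pi)/2$, given the coordinates in $[-R/2,R/2]$. Then $\chi_R\to\chi$ in $L^2(\pi+\bar\pi)$, and $\int\chi_R\,d(\pi+\bar\pi)=2\beta(k)$.

Under each of $\pi$ and $\bar\pi$, the law of $(U^-,\chi_R,U^+)$ is within $2\beta(R/2)$ of the product of its three marginals. By (7.2), Cauchy–Schwarz, and Lemma 8.1,

$$\int W\,d|\pi-\bar\pi|\le2\beta(k)+Ce^{Cx}\epsilon_R,$$

where $\epsilon_R\to0$ and does not depend on $\theta$ or $J$.

Enlarge $\epsilon_R$ to include $\beta(R)^{1/2}$. Then the law of $(X,Y)$ under $P_J$ is within

$$\beta(k)+Ce^{Cx}(R\theta^{3/4}+\epsilon_R)$$

plus a negligible term of the product law $W\,d\bar\pi$.

The first factor of this product depends only on the left end of $J$, and the second only on the right end. Given no cut in $[-R,R+r]$, the cuts and the other runs on the two sides are independent. So including the other runs and averaging over the cuts again gives a product law. Bound the conditional distance by one and use the tightness in (8.2). Letting $\theta\to0$ and then $R\to\infty$ proves the claim.

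*Part ii).* There is a cut within $[1,n]$ with probability at most $n\lambda\le1/j$. Otherwise the sample lies in one run $J$, which is short except with probability $o(1)$. By Lemma 8.2, replacing $J$ by $J\cap[1-\nu,n+\nu]$ has a negligible effect. The resulting sum differs from $S_{[r+1,n]}$ by at most $(2\nu+r)\theta^{3/4}$. Since $\log\omega$ is Lipschitz, the ratio of the two densities tends to one uniformly.

*Part iii).* There is a cut within $[-j,0]$ with probability at most $\theta^2/j$. Otherwise, if the run $J$ is short, Lemma 8.2 allows it to be replaced by $J\cap[-\nu,\nu]$ with negligible error. This interval equals $[-\nu,\nu]$ except with probability at most $2\nu\lambda$. In the exceptional case, both tilted laws are within $C\nu\theta^{3/4}$ of $P$. The total error is at most $\theta^2/j+C\nu^2\theta^{11/4}+C\theta^{3j+3}$. ∎

**Lemma 8.4:** *Suppose $\phi_\theta$ satisfies (8.1) with $|\theta|$ in place of $\theta$, and $\phi_\theta/\theta\to g$ in $L^4$. Then there is a rapid LAN submodel with $\Delta_n=n^{-1/2}\sum_{t=r+1}^ng_t$ and $I=\Omega(g)$. On each fixed window its law is within $o(\theta^2)$ of that of $P$ tilted by $\exp(S_{[-\nu,\nu]})$.*

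*If $r=0$ and $d_\theta$ are probability densities with $\|d_\theta-m(\phi_\theta)\|_1=o(\theta^2)$, the submodel can be chosen to have marginal density exactly $d_\theta$.*

**Proof:** Choose $\theta_j\downarrow0$ such that Lemma 8.3 holds with index $j$ for $|\theta|\le\theta_j$. Let $Q_\theta$ be the law with index $j$ when $\theta_{j+1}<|\theta|\le\theta_j$, and let $Q_0=P$. For every $j$, part i) gives

$$\sup_\theta\beta_{Q_\theta}(k)\le3\beta(k)+k^{-j}+12\exp(-k\theta_j^2/(2j^2)).$$

The left side is therefore rapidly decreasing. Part iii) gives the statement about windows, since $|S_{[-\nu,\nu]}|<M$.

Let $\theta=\tau/\sqrt n$, with $\tau\ne0$, and $S=S_{[r+1,n]}$. By part ii), $Q_\theta^n$ is within $o(1)$ of the law with density $\omega(S)/E\omega(S)$ with respect to $P^n$. By (7.1), $S-\tau\Delta_n\to0$ in $L^2(P)$. By Lemma 8.5, $\Delta_n\xrightarrow{d}N(0,\Omega(g))$ under $P$.

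By Lemma 8.1, $\omega(S)$ is uniformly integrable. Since $M\to\infty$, it follows that $E\omega(S)\to\exp(\tau^2\Omega(g)/2)$. This proves (2.1). Uniform integrability of the approximating densities also gives contiguity.

For the last statement, the marginal of $Q_\theta$ is within $o(\theta^2)$ of $d_\theta\,dF$. A maximal coupling gives a Markov kernel that carries the first law to the second and moves a point with probability $o(\theta^2)$. Apply it independently at every site. This preserves stationarity and does not increase the β coefficients. It changes the law of a fixed window by $o(\theta^2)$, and the law of the sample by $n\,o(\theta^2)=o(1)$. ∎

**Lemma 8.5:** *Along any submodel, for every bounded window function $f$ and every $\tau$,*

$$n^{-1/2}\sum_{t=1}^n(f_t-E_{\tau/\sqrt n}f)\xrightarrow{d}N(0,\Omega(f))\quad\text{under }Q_{\tau/\sqrt n}.$$

*This also holds for $f\in L^4(P)$ if $\sum_ka(k)^{1/2}<\infty$ and the laws of its window are bounded by a fixed multiple of the law under $P$. In particular, under Assumption 3.1 it holds for $f\in L^4(P)$ when $Q_\theta\equiv P$.*

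**Proof:** By the ergodic theorem and contiguity, the sample mean of any bounded window function converges in $Q_{\tau/\sqrt n}$-probability to its mean under $P$. Its expectation therefore converges. So each autocovariance of $f$ converges. By (7.1) and dominated convergence, a sum of $l$ consecutive terms has variance $l[\Omega(f)+o(1)]$ as $l,n\to\infty$.

Use the blocking argument of Ibragimov and Linnik (1971, Chapter 18). Take blocks of length $l=\lfloor\sqrt n\rfloor$. Since $a(k)=o(1/k)$, they can be separated by gaps of length $l'=o(l)$ with $\sqrt n\,a(l'-r)\to0$. The omitted terms have variance $o(n)$. The characteristic function of the remaining sum factors over blocks, up to $C\sqrt n\,a(l'-r)$.

By the fourth moment inequality for bounded mixing variables (Rio, 2017, Chapter 2), a centered block sum has fourth moment at most $C[l^2+l\sum_{k\le l}k^2a(k)]=o(l^3)$. Lyapunov's condition follows, giving the first conclusion.

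For the second conclusion truncate $f$. By (7.1), the normalized sum of the remainder has variance at most a constant times its squared $L^4(P)$ norm, uniformly in $n$. ∎

**Lemma 8.6:** *Suppose Assumption 3.1 holds. Under Assumption 3.2, $\langle s,\Gamma^{-1}s\rangle\le C\|s\|_2^2$ and $\|g\|_2^2\le C\,\Omega(g)$ on $L_0^8$. Either of conditions a) and b) of Section 3 implies Assumption 3.2 and $\Omega(g)\le C\|g\|_2^2$.*

**Proof:** The operator $s\mapsto\Gamma^{-1}(s-Es)$ is symmetric and bounded on $L^8$. By duality it is bounded in the $L^{8/7}$ norm, and by the Riesz–Thorin theorem in the $L^2$ norm. This gives the first inequality. The second follows from

$$\|g\|_2^4=\Omega(g,\Gamma^{-1}g)^2\le\Omega(g)\,\langle g,\Gamma^{-1}g\rangle.$$

Under a), $\Gamma=\mathrm{Id}+T$, where $T$ has a bounded kernel. Thus $T$ is compact on $L_0^2$ and maps it boundedly into $L^\infty$. Since $\Gamma$ is injective, the Fredholm alternative makes it invertible on $L_0^2$. The equation $g=s-Tg$ then gives the $L^8$ bound.

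Under b), let $\Pi$ be the transition operator and $\Pi^*$ its adjoint. By interpolation between $L^2$ and $L^\infty$, the powers of $\Pi$, $\Pi^*$, and $\Pi^*\Pi$ decrease geometrically on $L_0^8$, as they do on $L_0^2$. Summing the series for $\Gamma$ gives

$$\Gamma=(\mathrm{Id}-\Pi^*)^{-1}(\mathrm{Id}-\Pi^*\Pi)(\mathrm{Id}-\Pi)^{-1}.$$

Each factor is bounded and invertible on both spaces. ∎
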